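# More Valuable Information in Zero-Sum Games: Separable Payoffs and Unique Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider finite two-player zero-sum games in which the players receive private, arbitrarily correlated signals about a state of nature. We show that a player values information more in game M than in game L if and only if M is obtained from L by adding a side game, up to a one-person decision problem of the opponent. This correction can be dropped exactly when both players value information more. The result rests on a factorization theorem: modulo one-person problems, every game is, in a unique way, a sum of prime games played in parallel. As a consequence, one player values learning about the other's information more in M than in L if and only if the other does. We also characterize the functions of a correlated information structure that are value functions of a zero-sum game, and those that come from a finite game of a given size.

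**Keywords:** value of information, zero-sum game, separable payoffs, dual reduction, unique factorization.

## 1 Introduction

Two food trucks compete for the lunch crowd of a square. Before the weather $k\in\{-1,1\}$ is known, each prepares a hot or a cold dish, $i\in\{-1,1\}$ for the first and $j\in\{-1,1\}$ for the second. The lead of the first truck is

$$g_\rho(k,i,j)=ki-kj+\rho\, ij,\qquad 0<\rho<1, \tag{1}$$

where $\rho$ measures its advantage when both serve the same dish. Its owner may buy a weather forecast, and may also pay to learn which forecast the rival has received. Which changes in the competition raise the value of every such piece of information, whatever the rival knows?

For an isolated decision-maker, the answer is known. Information becomes more valuable exactly when the value function increases by a convex function of the belief [JO84, Whi24]. De Lara [DL25, DL26] deduced that the new problem is then the *fusion* of the old one with a second problem: decisions are taken in both, and utilities are added. His argument uses the correspondence between decision problems and convex functions of a belief. In a game, the value depends on entire hierarchies of beliefs, and this correspondence is no longer available.

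In this paper, we answer the question for all finite zero-sum games and all finite information structures. A player values information more in $M$ than in $L$ if and only if

$$M\otimes S\equiv L\otimes T,$$

where $\otimes$ is fusion, $T$ is a finite game, $S$ is a one-person problem of the opponent, and $\equiv$ is equality of values under every information structure. The hypothesis concerns the information of one player only. Yet it forces the opponent, too, to value more any information that leaves her beliefs about the state unchanged.

The reason is that games have a simpler arithmetic than decision problems. A decision problem may split into indecomposable problems in several ways. We prove that, once one-person problems are disregarded, a game splits into *prime* games in exactly one way. In the food truck problem, the games (1) are prime, and distinct values of $\rho$ give distinct primes. So raising the stakes, or competing on a second square, makes all information more valuable. Changing $\rho$ never does, however much the stakes are raised at the same time.

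We proceed as follows. In Sect. 2, we present games, information structures and fusion. In Sect. 3, we state the main result, a quantitative version for two players, and a characterization of value functions. In Sect. 4, we state the factorization theorem and its consequence for the two players, and we compare our results with earlier work. Concluding remarks are in Sect. 5. Background material and all proofs are in the Appendix.

## 2 Games under imperfect information

In §2.1, we define games, information structures and values. In §2.2, we define fusion, solo games and elementary games.

### 2.1 Information structures and value function

We fix a nonempty finite set $\mathcal K$ of states of nature. For real arrays on a finite set, $\langle\cdot,\cdot\rangle$ is the scalar product and $\|\cdot\|$ is the sum of absolute values. A *kernel* from $X$ to $X'$ maps each point of $X$ to a probability distribution on $X'$, and acts linearly on distributions.

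**Games.** A *game* $G=(I,J,g)$ consists of nonempty finite action sets $I$ (rows) and $J$ (columns), and a payoff $g\colon\mathcal K\times I\times J\to\mathbb R$. Player 1 maximizes and player 2 minimizes. Payoffs are extended bilinearly to mixed actions.

**Information structures.** An *information structure* is a probability distribution $P$ on $\mathcal K\times C\times D$, where $C$ and $D$ are any finite sets. Player 1 observes $c\in C$ and player 2 observes $d\in D$. We identify structures that differ by the names of signals or by signals of probability zero. Functions of $P$ are extended to nonnegative arrays by positive homogeneity.

For kernels $\alpha$ on $C$ and $\beta$ on $D$, the *garblings* $\alpha P$ and $P\beta$ are obtained by passing the signal of player 1 through $\alpha$, and that of player 2 through $\beta$. We write $Q\succeq P$ if $\alpha Q=P\beta$ for some $\alpha,\beta$.

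We denote by $P\sqcup Q$ the block diagonal array made of $P$ and $Q$, in which both players are told which block is drawn. In $P\sqcup_1Q$, only player 1 is told, the two arrays having the same signal set for player 2. In $P\sqcup_2Q$, only player 2 is told.

**Values.** Strategies are kernels $\sigma$ from $C$ to $I$ and $\tau$ from $D$ to $J$. The *value function* of $G$ is

$$V_G(P)=\max_\sigma\min_\tau\,\langle g,\sigma P\tau\rangle=\min_\tau\max_\sigma\,\langle g,\sigma P\tau\rangle .$$

Each player can garble his or her own signal, and separate blocks are played separately. Hence $V=V_G$ satisfies

$$V(\alpha P)\le V(P)\le V(P\beta), \tag{2}$$

$$V(P\sqcup Q)=V(P)+V(Q). \tag{3}$$

In particular, $Q\succeq P$ implies $V_G(Q)\ge V_G(P)$.

A *conjecture* of player 1 is an array $q\in\mathbb R_+^{\mathcal K\times J}$, whose marginal on $\mathcal K$ is denoted by $\bar q$. A *best reply* to $q$ maximizes $\langle g_i,q\rangle$, where $g_i=g(\cdot,i,\cdot)$. The definitions for player 2 are symmetric. A pair $(\sigma,\tau)$ is a saddle point if and only if every action used at a signal is a best reply to the conjecture held at that signal.

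### 2.2 Fusion, solo games and elementary games

**Definition 1.** The *fusion* $G\otimes H$ of $G=(I,J,g)$ and $H=(I',J',h)$ has action sets $I\times I'$ and $J\times J'$, and payoff $g(k,i,j)+h(k,i',j')$. For $\lambda\ge0$, the game $\lambda G$ has payoff $\lambda g$.

A *solo game of a player* is a game in which the other player has a single action. A *solo game* is the fusion of a solo game of player 1 and a solo game of player 2.

We say that $G$ and $H$ are *equivalent*, and write $G\equiv H$, if $V_G=V_H$. We write $G\sim H$ if $G\otimes S\equiv H\otimes S'$ for some solo games $S,S'$.

Playing optimally in each component shows that $V_{G\otimes H}=V_G+V_H$. Thus $\equiv$ and $\sim$ are equivalence relations compatible with fusion and scaling.

The next notion is that of Myerson [Mye97], with a state of nature added.

**Definition 2.** A game $F=(I,J,f)$ is *elementary* if there is an information structure $P^*$ on $\mathcal K\times I\times J$ such that each $i$ is the unique best reply to $P^*(\cdot,i,\cdot)$, and each $j$ is the unique best reply to $P^*(\cdot,\cdot,j)$.

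**Proposition 3.** *Every game is equivalent to an elementary game, which is unique up to the names of actions.*

## 3 More valuable information

In §3.1, we define the comparison of games by the value of information. In §3.2, we state the main result. In §3.3, we describe all value functions.

### 3.1 Value of information

The value, to each player, of the information destroyed by a garbling is

$$\mathrm{VoI}^1_G(P,\alpha)=V_G(P)-V_G(\alpha P),\qquad \mathrm{VoI}^2_G(P,\beta)=V_G(P\beta)-V_G(P).$$

Both numbers are nonnegative, and additive under fusion.

**Definition 4.** Player 1 *values information more* in $M$ than in $L$ if $\mathrm{VoI}^1_M(P,\alpha)\ge\mathrm{VoI}^1_L(P,\alpha)$ for all $P$ and $\alpha$. The definition for player 2 is the same with $\mathrm{VoI}^2$.

This is the counterpart for games of the strong comparison in [DL25, Definition 8].

### 3.2 Characterization of more valuable information

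Here is the main result.

**Theorem 5.** *Let $M=(I,J,m)$ and $L=(I',J',l)$ be two games. The three statements below are equivalent.*

1. *Player 1 values information more in $M$ than in $L$.*
2. *There are a game $T$ and a solo game $S$ of player 2 such that $M\otimes S\equiv L\otimes T$.*
3. *There are kernels $\pi$ from $I\times I'$ to $I$, $\pi'$ from $I$ to $I'$, $\chi$ from $J\times J'$ to $J$, and $\chi'$ from $J\times J'$ to $J'$ such that, for all $k,i,i',j,j'$,*

$$m\big(k,\pi(i,i'),j\big)+l\big(k,\pi'(i),j'\big)\ \ge\ m\big(k,i,\chi(j,j')\big)+l\big(k,i',\chi'(j,j')\big). \tag{4}$$

The substantial implication is from Item 1 to Item 2. Item 3 is a linear system of polynomial size, although Item 1 involves signal sets of every size. The game $S$ cannot be omitted: take for $M$ the zero game, and for $L$ a solo game of player 2 in which information has value.

To compare the two games for both players at once, we set

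$$\delta(M,L)=\sup_{Q\succeq P}\Big\{\big[V_L(Q)-V_L(P)\big]-\big[V_M(Q)-V_M(P)\big]\Big\},$$

where $P,Q$ are information structures. This number is finite and nonnegative. It vanishes if and only if $V_M-V_L$ satisfies (2), that is, if and only if both players value information more in $M$ than in $L$.

**Theorem 6.** *For any two games $M$ and $L$,*

$$\delta(M,L)=2\min_T\ \sup_P\big|V_M(P)-V_{L\otimes T}(P)\big|, \tag{5}$$

*and the minimum is attained by a game $T$ with the same action sets as $M$. In particular, both players value information more in $M$ than in $L$ if and only if $M\equiv L\otimes T$ for some game $T$.*

*In that case, if $M$ is elementary, there are mixed actions $(x_i)_{i\in I}$ and $(y_j)_{j\in J}$ of $L$ such that*

$$m(k,i,j)=l(k,x_i,y_j)+t(k,i,j),$$

*where the two terms are the payoffs of games equivalent to $L$ and to $T$.*

When player 2 has a single action in $M$ and $L$, we recover the separability theorem of [DL25] for finite decision sets.

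### 3.3 Characterization of value functions

For one person, value functions are characterized by convexity. For two opponents, this role is played by (2) and (3).

**Theorem 7.** *Let $V$ be a real function on information structures.*

1. *The function $V$ satisfies (2) and (3) if and only if it is the value function of a zero-sum game with possibly infinite action sets, in which both players have pure optimal strategies under every information structure.*
2. *Let $I,J$ be nonempty finite sets and $\Lambda\ge0$. The function $V$ is the value function of a game $(I,J,g)$ with $|g|\le\Lambda$ if and only if it satisfies (2), (3) and the two conditions below.*
   - *(a) $|V(P)-V(Q)|\le\Lambda\|P-Q\|$ for all nonnegative arrays $P,Q$ with the same signal sets.*
   - *(b) For every $P$, there are kernels $\alpha$ into $I$ and $\beta$ into $J$ such that $V(\alpha P)=V(P)=V(P\beta)$.*

## 4 Prime games and more valuable information

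In §4.1, we state the factorization theorem. In §4.2, we use it to link the comparisons made by the two players. In §4.3, we discuss earlier work.

### 4.1 Unique factorization

Factorization is not unique among solo games. With three states,

$$\max_kp_k+\max_k(-p_k)=\tfrac12|p_1-p_2|+\tfrac12|p_2-p_3|+\tfrac12|p_1-p_3|,$$

so the fusion of two guessing problems is equivalent to the fusion of three bets. Geometrically, a hexagon is both the sum of two triangles and the sum of three segments. Solo games turn out to be the only obstruction.

**Definition 8.** A game $H$ is a *factor* of $G$ if $G\sim H\otimes T$ for some game $T$. A game $\Gamma$ is *prime* if $\Gamma\not\sim0$ and every factor $H$ of $\Gamma$ satisfies $H\sim\lambda\Gamma$ for some $\lambda\ge0$. Two primes $\Gamma,\Gamma'$ are *proportional* if $\Gamma'\sim\lambda\Gamma$ for some $\lambda>0$.

**Theorem 9.** *For every game $G$, there are an integer $R\ge0$ and pairwise nonproportional primes $\Pi_1,\dots,\Pi_R$ such that*

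$$G\sim\Pi_1\otimes\dots\otimes\Pi_R .$$

*They are unique up to order and up to $\sim$.*

The *stake* of a prime $\Gamma$ in $G$ is the number $\lambda>0$ such that $\lambda\Gamma\sim\Pi_r$ for some $r$, and is zero if there is no such number. By uniqueness, stakes add under fusion and determine $G$ up to $\sim$.

### 4.2 Strategic information and reciprocity

**Definition 10.** A garbling of a player's signal is *strategic* at $P$ if it leaves unchanged the distribution of this player's posterior belief about the state. A player *values strategic information more* in $M$ than in $L$ if the inequality in Definition 4 holds for all strategic garblings.

Such a garbling only destroys information about the opponent's signal and its relation to the state. This information has no value in a solo game, since the value of a solo game depends only on the two distributions of posterior beliefs about the state.

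**Theorem 11.** *For two games $M$ and $L$, the four statements below are equivalent.*

1. *Player 1 values strategic information more in $M$ than in $L$.*
2. *Player 2 values strategic information more in $M$ than in $L$.*
3. *The stake of every prime is at least as large in $M$ as in $L$.*
4. *The game $L$ is a factor of $M$.*

Thus no change of game makes spying uniformly more valuable to one player without doing so for the other. By Item 3, this comparison is a distributive lattice order on games modulo $\sim$.

### 4.3 Relation with the literature

#### 4.3.1 [Whi24], [DL25] and [DL26]

These papers compare one-person decision problems. We take the question from them, and the operation of fusion from [DL25]. They allow infinite decision sets, which Theorems 5 and 6 do not. Theorems 9 and 11 have no one-person counterpart, as every one-person problem is trivial for $\sim$.

#### 4.3.2 [Pes08] and [GPR22]

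Pęski [Pes08] proved that $Q\succeq P$ if and only if $V_G(Q)\ge V_G(P)$ for all games $G$. Gensbittel, Pęski and Renault [GPR22] gave a quantitative version. They compare two information structures across all games, whereas we compare two games across all information structures. We borrow their method of reading garblings as strategies and applying the minimax theorem to payoffs.

#### 4.3.3 [LR06] and [DLR10]

Value functions were characterized for one person in [GL91, AL08], and for games with symmetric or one-sided information by Lehrer and Rosenberg [LR06]. The closest result to Theorem 7 is due to De Meyer, Lehrer and Rosenberg [DLR10]. There, each player receives a signal about his own type, and the characterizing properties are Blackwell monotonicity and concavity. Theorem 7 covers arbitrarily correlated signals, and also identifies the value functions of finite games.

#### 4.3.4 [Mye97], [She63] and [MU04]

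The existence part of Proposition 3 is an adaptation of Myerson's dual reduction [Mye97]. Attaching a proportionality coefficient to each edge is the classic way to study Minkowski summands of a polytope [She63]. Morris and Ui [MU04] use similar coefficients to compare games with the same best replies. For Theorem 9, we determine exactly which coefficients occur, modulo solo games, and show that they can be recovered from values of information.

## 5 Conclusion

We have asked which changes in a zero-sum game make a player's information more valuable. Up to a one-person problem of the opponent, the only such change is to add a side game. Up to one-person problems of both players, this amounts to raising the stakes of prime games, possibly from zero.

Our proof of factorization uses the polyhedral geometry of best replies. We do not know whether Theorem 5 extends to compact action sets, nor whether it suffices, in Definition 4, to consider garblings that erase the whole signal.

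## Appendix A. Background on linear inequalities and piecewise linear functions

We use the minimax theorem for bi-affine functions on compact convex sets, Farkas' lemma, and Ville's alternative. The latter states that, for a matrix $A$, either $Ax$ has positive entries for some $x\ge0$, or $\lambda^\top A\le0$ for some nonzero $\lambda\ge0$.

A function on an open orthant $O$ is *piecewise linear* if it is continuous and agrees, at each point, with one of finitely many linear forms. It is then linear on each chamber of a finite arrangement of hyperplanes, and extends continuously to the closed orthant. It is convex if and only if it is convex across each facet shared by two chambers. In that case, it is the maximum of its linear pieces.

Let $\varphi=\max_i\langle f_i,\cdot\rangle$, where each $i$ is the unique maximizer somewhere on the closed orthant. The *cell* $E_i$ is the set of points of the closed orthant where $i$ is a maximizer. A *wall* is an intersection $E_i\cap E_{i'}$ of codimension one. We use the following standard facts.

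- A wall meets $O$ and spans the hyperplane orthogonal to $f_{i'}-f_i$.
- All cells are connected through walls. The cells that contain a given point of $O$ are connected through walls that contain this point.
- On $O$, the distributional Hessian of $\varphi$ is carried by the walls. On the wall $E_i\cap E_{i'}$, it is a multiple of $(f_{i'}-f_i)(f_{i'}-f_i)^\top$.

## Appendix B. Technical Propositions and proofs

In §B.1, we study elementary games. In §B.2 and §B.3, we prove Theorems 6 and 7. In §B.4, we describe all factors of an elementary game. In §B.5, §B.6 and §B.7, we deduce Theorems 9, 11 and 5.

### B.1 Elementary games

A *reduction* of $G$ is a game with payoff $f(k,i,j)=g(k,x_i,y_j)$, where $(x_i)$ and $(y_j)$ are finite families of mixed actions of $G$ with the following property. Against every conjecture on the state and the $y_j$, some $x_i$ is a best reply in $G$, and symmetrically for player 2.

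Best replies in a reduction are best replies in $G$. Hence a reduction is equivalent to $G$, and a reduction of a reduction is a reduction.

**Proof of Proposition 3.**

• *Existence.* Let $F=(I,J,f)$ be a reduction of $G$ with $|I|+|J|$ minimal, and suppose that $F$ is not elementary. Ville's alternative gives multipliers $\alpha(i'|i)\ge0$ for $i'\neq i$ and $\beta(j'|j)\ge0$ for $j'\ne j$, not all zero, such that, for all $k,i,j$,

$$\sum_{i'\ne i}\alpha(i'|i)\big[f(k,i,j)-f(k,i',j)\big]+\sum_{j'\ne j}\beta(j'|j)\big[f(k,i,j')-f(k,i,j)\big]\le0 .$$

We scale them down and complete the diagonals. This gives kernels $\alpha,\beta$, not both the identity, such that $f(k,\alpha x,y)\ge f(k,x,\beta y)$ for all $k$ and all mixed actions $x,y$. By iteration, the same inequality holds for $(\alpha^n,\beta^n)$, hence for the Cesàro limits $(\bar\alpha,\bar\beta)$.

So, against a $\beta$-invariant $y$, the $\alpha$-invariant action $\bar\alpha x$ is at least as good as $x$ in every state, and symmetrically. Therefore the extreme invariant distributions of $\alpha$ and $\beta$ form a reduction of $F$. There is one such distribution per recurrent class, and a kernel other than the identity has fewer recurrent classes than points. This contradicts minimality. Thus $G$ has an elementary *reduction*.

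• *Uniqueness.* Let $F=(I,J,f)$ and $F'=(I',J',f')$ be elementary and equivalent. For every $P$ on $\mathcal K\times I'\times J$, we have

$$\max_\alpha\langle f,\alpha P\rangle\ge V_F(P)=V_{F'}(P)\ge\min_\beta\langle f',P\beta\rangle,$$

because player 2 can play her signal in $F$, and player 1 can play his in $F'$. The minimax theorem gives kernels $\alpha$ from $I'$ to $I$ and $\beta$ from $J$ to $J'$ such that $f(k,\alpha i',j)\ge f'(k,i',\beta j)$ for all $k,i',j$. Symmetrically, $f'(k,\alpha'i,j')\ge f(k,i,\beta'j')$ for some $\alpha',\beta'$.

Composing, we get $f(k,\alpha\alpha'i,j)\ge f(k,i,\beta'\beta j)$. On the other hand, Definition 2 gives

$$\langle f,(\alpha\alpha')P^*\rangle\le\langle f,P^*\rangle\le\langle f,P^*(\beta'\beta)\rangle,$$

with equalities only if $\alpha\alpha'$ and $\beta'\beta$ are the identity. So they are, and so are $\alpha'\alpha$ and $\beta\beta'$ by symmetry. Mutually inverse stochastic matrices are permutation matrices. The two inequalities above then give $f(k,\alpha i',j)=f'(k,i',\beta j)$. ∎

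**Proposition 12.** *Let $F=(I,J,f)$ be elementary, with $F\equiv H\otimes T$. Then $f=\tilde h+\tilde t$, where $(I,J,\tilde h)$ and $(I,J,\tilde t)$ are reductions of $H$ and $T$. Every best reply for $f$ is a best reply for $\tilde h$ and for $\tilde t$.*

**Proof.** By the preceding proof, $F$ is a reduction of $H\otimes T$. Let $\tilde h$ and $\tilde t$ be the payoffs of $H$ and $T$ at the marginals of the corresponding mixed actions. A mixed action is a best reply in $H\otimes T$ if and only if its marginals are best replies in $H$ and in $T$. Both claims follow. ∎

**Proposition 13.** *Let $F=(I,J,f)$ be elementary. Let $S$ be the solo game with payoff $u(k)+v(k)$, where the players choose $u$ and $v$ in finite sets $U,W\subset\mathbb R^{\mathcal K}$. Then $F\otimes S$ has an elementary reduction $F^+$ with action sets $I^+\subset I\times U$ and $J^+\subset J\times W$.*

*Moreover, if $i$ is a best reply to $q$ in $F$, then some $(i,u)\in I^+$ is such that $u$ maximizes $\langle u,\bar q\rangle$ over $U$, and symmetrically for player 2.*

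**Proof.** Let $I^+$ consist of the pairs $(i,u)$ such that, for some conjecture $q_{i,u}$, the action $i$ is the unique best reply and $u$ is the unique maximizer of $\langle\cdot,\bar q_{i,u}\rangle$. Define $J^+$ likewise. Conjectures with unique maximizers are dense in the cell of each $i$. By continuity, we get the last claim, and $F^+$ is a reduction.

Perturb $P^*$ so that each signal $i$ has a unique optimal $u(i)$, and each signal $j$ a unique optimal $v(j)$. Rename these signals $(i,u(i))$ and $(j,v(j))$. For each remaining $(i,u)\in I^+$, add a signal of player 1 carrying the array $\eta q_{i,u}$ over states and original signals of player 2. Do the same for $J^+$.

At each new signal, playing the signal is the unique best reply. For small $\eta>0$, this remains true at the original signals. After normalization, this shows that $F^+$ is elementary. ∎

### B.2 Proof of Theorem 6

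**Proposition 14.** *Let $V$ satisfy condition (a) of Theorem 7, and let $\delta\ge0$ be such that $V(P)-V(Q)\le\delta\|P\|$ whenever $Q\succeq P$. Suppose that, for all information structures $P_1,\dots,P_N$, there are kernels $\sigma_s$ into $I$ and $\tau_s$ into $J$ such that*

$$V(X_\lambda)\ \ge\ \sum_s\lambda_sV(P_s)\ \ge\ V(Y_\lambda)\qquad\forall\lambda\in\mathbb R_+^N, \tag{6}$$

*where $X_\lambda=\lambda_1\sigma_1P_1\sqcup_2\dots\sqcup_2\lambda_N\sigma_NP_N$ and $Y_\lambda=\lambda_1P_1\tau_1\sqcup_1\dots\sqcup_1\lambda_NP_N\tau_N$. Then there is a game $T=(I,J,t)$ such that $|t|\le\Lambda+\delta/2$ and $|V_T(P)-V(P)|\le\delta/2$ for all information structures $P$.*

**Proof.** The cube $\{|t|\le\Lambda+\delta/2\}$ is compact, and $V_T(P)$ is continuous in $t$. So it suffices to treat finitely many structures $P_1,\dots,P_N$. We look for $t$ in the cube such that, for all $s$ and all pure strategies $\sigma,\tau$,

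$$\langle t,\sigma_sP_s\tau\rangle\ge V(P_s)-\delta/2,\qquad\langle t,\sigma P_s\tau_s\rangle\le V(P_s)+\delta/2 .$$

By the minimax theorem, it suffices that each nonnegative combination of these inequalities have a solution in the cube. Such a combination reads

$$\langle t,Z-Z'\rangle\ge\sum_s\lambda_s\big(V(P_s)-\delta/2\big)-\sum_s\mu_s\big(V(P_s)+\delta/2\big), \tag{7}$$

where $Z=X_\lambda\beta$ and $Z'=\alpha Y_\mu$ are arrays on $\mathcal K\times I\times J$, for some kernels $\alpha,\beta$. The maximum of the left-hand side over the cube is $(\Lambda+\delta/2)\|Z-Z'\|$.

We set

$$\tilde X=X_\lambda\sqcup_2(Z'-Z)_+,\qquad \tilde Y=Y_\mu\sqcup_1(Z-Z')_+ .$$

The entrywise maximum $Z\vee Z'$ is obtained from $\tilde X$ by garbling the signal of player 2, and from $\tilde Y$ by garbling that of player 1. Hence $\tilde Y\succeq\tilde X$, and

$$V(\tilde X)-V(\tilde Y)\le\delta\|Z\vee Z'\|=\frac\delta2\Big(\sum_s\lambda_s+\sum_s\mu_s+\|Z-Z'\|\Big).$$

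By condition (a), we have $V(X_\lambda)-V(Y_\mu)\le V(\tilde X)-V(\tilde Y)+\Lambda\|Z-Z'\|$. With (6), we conclude that the right-hand side of (7) is at most $(\Lambda+\delta/2)\|Z-Z'\|$. ∎

**Proof of Theorem 6.** Since $V_T$ is monotone for $\succeq$, we have $\delta(M,L)\le2\sup_P|V_M-V_L-V_T|$ for every $T$.

Conversely, we apply Proposition 14 to $V=V_M-V_L$, with $\Lambda=\max|m|+\max|l|$ and $\delta=\delta(M,L)$. We take for $(\sigma_s,\tau_s)$ a saddle point of $M$ at $P_s$. Then

$$V_M(X_\lambda)\ge\sum_s\lambda_sV_M(P_s),\qquad V_L(X_\lambda)\le\sum_s\lambda_sV_L(P_s).$$

The first inequality holds because player 1 can play his signal. The second holds because $X_\lambda$ is obtained from $\bigsqcup_s\lambda_sP_s$ by garbling the signal of player 1. This gives the first half of (6), and the second half is symmetric. We obtain (5), with $T$ on $I\times J$.

The last claim of the theorem is Proposition 12. ∎

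### B.3 Proof of Theorem 7

Conditions (2) and (3) are necessary for the reasons given in §2.1. Condition (a) is necessary because the payoff of each pair of strategies is $\Lambda$-Lipschitz in $P$. For (b), take for $\alpha,\beta$ optimal strategies.

We now assume (2) and (3). For $w\in\mathbb R_+^D$, let $P\cdot w$ be the array $P(k,c,d)w_d$. We have

$$V\big(P\cdot(w+w')\big)\le V\big(P\cdot w\sqcup_2P\cdot w'\big)\le V\big(P\cdot w\sqcup P\cdot w'\big)=V(P\cdot w)+V(P\cdot w'). \tag{8}$$

Indeed, the second array is a garbling of the first for player 2, and of the third for player 1. So $w\mapsto V(P\cdot w)$ is sublinear. Symmetrically, $V$ is superlinear in weights placed on the signals of player 1.

1. (Proof of Item 1)

Let $P$ have signal sets $C,D$, and let $Q$ have signal sets $C',D'$. Taking a subgradient and a supergradient at unit weights, we get $x\in\mathbb R^D$, depending only on $P$, and $y\in\mathbb R^{C'}$, depending only on $Q$, such that

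$$V(P\cdot w)\ge\langle x,w\rangle,\qquad V(w'\cdot Q)\le\langle y,w'\rangle,$$

with equality at unit weights. We claim that some $t_{PQ}\colon\mathcal K\times C\times D'\to\mathbb R$ satisfies

$$\sum_{k,c}P(k,c,d)\,t_{PQ}(k,c,d')\ge x_d\quad\forall d,d',\qquad\sum_{k,d'}Q(k,c',d')\,t_{PQ}(k,c,d')\le y_{c'}\quad\forall c,c'.$$

Otherwise, Farkas' lemma gives nonnegative multipliers, which we write as $w_d\beta(d'|d)$ and $w'_{c'}\alpha(c|c')$, such that $(P\cdot w)\beta=\alpha(w'\cdot Q)$ and $\langle x,w\rangle>\langle y,w'\rangle$. But then (2) gives

$$\langle x,w\rangle\le V(P\cdot w)\le V(w'\cdot Q)\le\langle y,w'\rangle,$$

a contradiction.

We take all signal sets within $\mathbb N$. Consider the game in which player 1 announces a pair $(P,c)$, player 2 announces a pair $(Q,d')$, and the payoff is $t_{PQ}(k,c,d')$. Under the structure $P$, player 1 obtains at least $\sum_dx_d=V(P)$ by announcing $P$ and his signal. In the same way, player 2 concedes at most $V(P)$. So the value is $V(P)$.

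2. (Proof of Item 2)

We check (6), and conclude by Proposition 14 with $\delta=0$. Apply (b) to $\bigsqcup_sP_s$, and let $\sigma_s$ be the restriction of $\alpha$ to the signals of $P_s$. The function $\nu(\lambda)=V(X_\lambda)$ is sublinear by (8). By (2) and (3), it is at most $\sum_s\lambda_sV(P_s)$, and by (b) there is equality at $\mathbf 1=(1,\dots,1)$. Hence, for $\lambda\in[0,1]^N$,

$$\nu(\lambda)\ge\nu(\mathbf 1)-\nu(\mathbf 1-\lambda)\ge\sum_s\lambda_sV(P_s).$$

This extends to all $\lambda\ge0$ by homogeneity. The second half of (6) is symmetric. ∎

### B.4 Blocks and parts of an elementary game

We fix an elementary game $F=(I,J,f)$. Let $E_i\subset\mathbb R_+^{\mathcal K\times J}$ and $E^j\subset\mathbb R_+^{\mathcal K\times I}$ be the cells of conjectures to which $i$ and $j$ are best replies.

**Blocks.** A *row edge* is a pair $e=(i,i')$ whose cells share a wall. A *column edge* $\varepsilon=(j,j')$ is defined likewise. Orientation only serves to fix signs. For an array $g$ on $\mathcal K\times I\times J$, we write

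$$\Delta_eg=g(\cdot,i',\cdot)-g(\cdot,i,\cdot),\qquad\Delta_\varepsilon g=g(\cdot,\cdot,j')-g(\cdot,\cdot,j).$$

Rows are connected by edges, and so are columns. Hence $g$ has the form $u(k,i)+v(k,j)$ if and only if all its *double differences* $\Delta_e\Delta_\varepsilon g\in\mathbb R^{\mathcal K}$ vanish.

We say that $e$ and $\varepsilon$ *interact* if $\Delta_e\Delta_\varepsilon f\ne0$. This defines a bipartite graph whose vertices are the row edges and the column edges. Its connected components, other than isolated vertices, are the *blocks* $r=1,\dots,R$. A row edge $e$ belongs to a block if and only if $\Delta_ef$ depends on $j$.

Fix a spanning tree of the columns, made of column edges oriented away from a root $j_0$. For each block $r$, let $B^r(k,i,j)$ be the sum of $\Delta_\varepsilon f(k,i)$ over those edges $\varepsilon$ of the tree path from $j_0$ to $j$ that belong to $r$. Edges interact only within a block, so

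$$\Delta_eB^r(k,j)=\mathbf 1_{\{e\in r\}}\big[\Delta_ef(k,j)-\Delta_ef(k,j_0)\big], \tag{9}$$

and therefore $\Delta_e\Delta_\varepsilon B^r=\mathbf 1_{\{e,\varepsilon\in r\}}\Delta_e\Delta_\varepsilon f$. For $\theta\in\mathbb R_+^R$, we set $B^\theta=\sum_r\theta_rB^r$.

**Parts.** Consider a game in which player 1 chooses $i\in I$ and a vector $u$ in a nonempty finite set $U_i\subset\mathbb R^{\mathcal K}$, player 2 chooses $j\in J$ and a vector $v$ in a nonempty finite set $W_j\subset\mathbb R^{\mathcal K}$, and the payoff is

$$B^\theta(k,i,j)+u(k)+v(k).$$

We set $a_i(p)=\max_{u\in U_i}\langle u,p\rangle$ and $b_j(p)=\min_{v\in W_j}\langle v,p\rangle$. This game is a *$\theta$-part* of $F$ if

$$\begin{aligned}q\in E_i&\implies i\text{ maximizes }\langle B^\theta_i,q\rangle+a_i(\bar q),\\ q\in E^j&\implies j\text{ minimizes }\langle B^\theta(\cdot,\cdot,j),q\rangle+b_j(\bar q).\end{aligned} \tag{10}$$

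Let $H$ be a $\theta$-part, and let $(\sigma,\tau)$ be a saddle point of $F$ at $P$. By (10), completing $(\sigma,\tau)$ with optimal choices of $u$ and $v$ gives a saddle point of $H$. With $P_c=\sum_dP(\cdot,c,d)$ and $P^d=\sum_cP(\cdot,c,d)$, we get

$$V_H(P)=\langle B^\theta,\sigma P\tau\rangle+\sum_{c,i}\sigma(i|c)\,a_i(P_c)+\sum_{d,j}\tau(j|d)\,b_j(P^d). \tag{11}$$

**Proposition 15.**

1. *The game $F$ is a $(1,\dots,1)$-part. If $H$ is a $\theta$-part and $H'$ is a $\theta'$-part, then $\lambda H\otimes H'$ is equivalent to a $(\lambda\theta+\theta')$-part, for all $\lambda\geq0$.*
2. *Any two $\theta$-parts $H,H'$ satisfy $H\sim H'$.*
3. *For each block $r$, there are a structure $P$, a garbling $\alpha$ that is strategic at $P$, and $\gamma>0$ such that $\mathrm{VoI}^1_H(P,\alpha)=\gamma\theta_r$ for all $\theta$ and all $\theta$-parts $H$. The same holds for player 2.*
4. *For every $\theta\in\mathbb R_+^R$, a $\theta$-part exists.*
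5. *Every factor of $F$ is equivalent to a $\theta$-part, for some $\theta\in\mathbb R_+^R$.*

**Proof.**

1. (Proof of Item 1)

The array $f-\sum_rB^r$ has zero double differences, hence has the form $u(k,i)+v(k,j)$. This gives the first claim. The sets $\lambda U_i+U_i'$ and $\lambda W_j+W_j'$ define a $(\lambda\theta+\theta')$-part, whose value function is $\lambda V_H+V_{H'}$ by (11).

2. (Proof of Item 2)

Let $\Phi(q)=\max_i[\langle B_i^\theta,q\rangle+a_i(\bar q)]$, and define $\Phi'$ likewise for $H'$. On $E_i$, we have $\Phi(q)-\Phi'(q)=a_i(\bar q)-a_i'(\bar q)$. On the convex set $\{q\ge0:\bar q=p\}$, the continuous function $\Phi-\Phi'$ thus takes finitely many values, hence equals a constant $a(p)$. Evaluating at $q(k,j)=p(k)/|J|$ shows that $a$ is piecewise linear.

If $\sigma(i|c)>0$, the conjecture at signal $c$ lies in $E_i$ and has marginal $P_c$, so that $a_i(P_c)-a_i'(P_c)=a(P_c)$. The same argument applies to player 2, with a function $b$. By (11),

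$$V_H(P)-V_{H'}(P)=\sum_ca(P_c)+\sum_db(P^d).$$

Every piecewise linear function is a difference of two convex ones, and also of two concave ones. So the right-hand side is the difference of the value functions of two solo games.

3. (Proof of Item 3)

Take a row edge $e=(i,i')$ in $r$, and a point $q$ with positive entries in the relative interior of its wall. As $\Delta_ef$ depends on $j$, there is a small array $n$ such that

$$\bar n=0,\qquad\langle\Delta_ef,n\rangle>0,\qquad q+n\in E_{i'},\qquad q-n\in E_i .$$

Form $P$ by adding to $P^*$ two signals of player 1, carrying the arrays $\eta(q+n)$ and $\eta(q-n)$. Let $\alpha$ merge these two signals. It is strategic because $\bar n=0$.

For small $\eta>0$, playing her signal remains optimal for player 2, whatever is played at the added signals. So we get saddle points of $F$ by playing the original signals, together with $i'$ and $i$ at the added signals of $P$, and $i$ at the merged signal of $\alpha P$. By (11),

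$$\mathrm{VoI}^1_H(P,\alpha)=\eta\big[\langle\Delta_eB^\theta,q+n\rangle+a_{i'}(\bar q)-a_i(\bar q)\big]=\eta\langle\Delta_eB^\theta,n\rangle=\eta\,\theta_r\langle\Delta_ef,n\rangle .$$

The second equality follows from (10) at $q\in E_i\cap E_{i'}$. The third follows from (9) and $\bar n=0$. It remains to normalize $P$.

The proof for player 2 is symmetric. Indeed, for a column edge $\varepsilon\in r$, the array $\Delta_\varepsilon B^\theta-\theta_r\Delta_\varepsilon f$ does not depend on $i$.

4. (Proof of Item 4)

By Item 1, it suffices to treat the case $B^\theta=B^r$. We first isolate the contribution of block $r$ to $\varphi(q)=\max_i\langle f_i,q\rangle$, and then make it convex by adding a function of $\bar q$.

*First, we separate variables.* Each $q\in\mathbb R^{\mathcal K\times J}$ can be written in a unique way as

$$q(k,\cdot)=\frac{p(k)}{|J|}\,\mathbf 1_J+\sum_{\varepsilon=(j,j')\text{ in the tree}}\xi_\varepsilon(k)\,(\mathbf 1_{\{j'\}}-\mathbf 1_{\{j\}}),\qquad p=\bar q .$$

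Let $z$ collect the $\xi_\varepsilon$ with $\varepsilon\in r$, and let $w$ collect the others. We write $q=(p,z,w)$. If $(p,z,w)$ lies in the open orthant $O$, then so does $(p,0,0)$. We decompose

$$\langle f_i,q\rangle=\ell_i^0(p)+\ell_i^1(z)+\ell_i^2(w).$$

By definition of $B^r$, the difference $\ell_i^1(z)-\langle B_i^r,q\rangle$ is a linear function of $p$. For a row edge $(i,i')$, we have $\ell_i^2=\ell_{i'}^2$ if the edge is in $r$, and $\ell_i^1=\ell_{i'}^1$ otherwise.

By Appendix A, the mixed derivatives of $\varphi$ in $z$ and $w$ therefore vanish on $O$, as distributions. Since $\varphi$ is continuous, we get

$$\varphi(p,z',w)-\varphi(p,z,w)=\varphi(p,z',w')-\varphi(p,z,w')$$

whenever the rectangle $\{p\}\times[z,z']\times[w,w']$ lies in $O$. As $O$ is open and convex, the small increments of $\varphi$ in $z$ do not depend on $w$. For fixed $p$, the admissible $z$ form an open convex set, so these increments are those of a single function $\Phi_0(p,\cdot)$, which we normalize by $\Phi_0(p,0)=0$. Thus $\varphi-\Phi_0$ does not depend on $z$.

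*Second, we show that $\Phi_0$ is piecewise linear.* Near any point of $O$, and for $N$ large enough, we have

$$\Phi_0(p,z)=\sum_{s=0}^{N-1}\Big[\varphi\big(p,\tfrac{s+1}Nz,\tfrac sNw\big)-\varphi\big(p,\tfrac sNz,\tfrac sNw\big)\Big],$$

because all these points lie in $O$. So $\Phi_0$ is continuous on $O$.

On the interior of $E_i$, the function $\Phi_0-\ell_i^1(z)$ is locally constant in $(z,w)$. By convexity of $E_i$, it is a function $c_i(p)$ of $p$ alone. This remains true on $E_i\cap O$: move two points with the same $p$ towards a common interior point, and use continuity.

Fix $p$. We have $c_i(p)=0$ if $(p,0,0)\in E_i$. If the wall of an edge $(i,i')$ contains a point $(p,z,w)$ of $O$, then $c_{i'}(p)-c_i(p)=\ell_i^1(z)-\ell_{i'}^1(z)$. This is zero if the edge is not in $r$. If the edge is in $r$, it equals $\ell_{i'}^0(p)-\ell_i^0(p)$, by the equation of the wall.

The cells meeting the convex set $\{q\in O:\bar q=p\}$ are connected through walls meeting this set. So $c_i(p)$ is a sum of the above terms along a simple path of row edges, and there are finitely many such paths. Hence $\Phi_0$ is piecewise linear.

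We take an arrangement of hyperplanes that refines the cells, and on whose chambers $\Phi_0$ is linear. On a chamber $A\subset E_i$, we have, for some $u_A\in\mathbb R^{\mathcal K}$,

$$\Phi_0(q)=\langle B_i^r,q\rangle+\langle u_A,\bar q\rangle . \tag{12}$$

*Third, we restore convexity.* Let $A\subset E_i$ and $A'\subset E_{i'}$ be chambers sharing a facet. The jump $\zeta$ of the gradient of $\Phi_0$, from $A$ to $A'$, is normal to this facet. There are two cases.

- Suppose that $e=(i,i')$ is an edge in $r$. Then $\zeta$ is a multiple of $\Delta_ef$. By (9) and (12), $\zeta-\Delta_ef$ does not depend on $j$, whereas $\Delta_ef$ does. So $\zeta=\Delta_ef$, and $\Phi_0$ is convex across the facet.
- Otherwise, $\zeta$ does not depend on $j$, again by (9) and (12). Either $\zeta=0$, or the facet lies in a hyperplane $\{\langle n,\bar q\rangle=0\}$ of the arrangement, with $n\in\mathbb R^{\mathcal K}$.

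Let $n_1,\dots,n_N$ be the vectors arising in the second case. For $\kappa$ large enough, the function

$$\Phi(q)=\Phi_0(q)+\kappa\sum_s|\langle n_s,\bar q\rangle|$$

is convex. It still has the form (12) on each chamber, with new vectors $u_A$. We set $U_i=\{u_A:A\subset E_i\}$. Since $\Phi$ is the maximum of its pieces, the first line of (10) holds.

Exchanging the players gives sets $W_j$ that satisfy the second line of (10) for an array with the same double differences as $B^r$. This array equals $B^r+\tilde u(k,i)+\tilde v(k,j)$. The term $\tilde u$ does not affect minimization in $j$, and the term $\tilde v$ is absorbed by translating $W_j$. We have obtained the required part.

5. (Proof of Item 5)

Suppose that $F\otimes S\equiv H\otimes T\otimes S'$, with $S,S'$ solo. Let $F^+$, with payoff $f^+$, be given by Proposition 13. By Proposition 12, $H$ is equivalent to a game $(I^+,J^+,\tilde h)$ in which every best reply for $f^+$ is a best reply.

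Let $e^+$ be a row edge of $F^+$. The linear form $\Delta_{e^+}\tilde h$ vanishes on the wall of $e^+$, and is nonnegative on the adjacent cell where $\Delta_{e^+}f^+$ is nonnegative. Hence

$$\Delta_{e^+}\tilde h=\theta(e^+)\,\Delta_{e^+}f^+\quad\text{for some }\theta(e^+)\ge0 .$$

The same holds for a column edge $\varepsilon^+$. Taking the double difference in both orders, we get

$$\theta(e^+)\,\Delta_{e^+}\Delta_{\varepsilon^+}f^+=\Delta_{e^+}\Delta_{\varepsilon^+}\tilde h=\theta(\varepsilon^+)\,\Delta_{e^+}\Delta_{\varepsilon^+}f^+ . \tag{13}$$

The cell of $(i,u)$ in $F^+$ is the inverse image, under the marginal map onto $\mathbb R_+^{\mathcal K\times J}$, of the set of $q\in E_i$ such that $u$ is optimal at $\bar q$. For fixed $i$, these cells cover the inverse image of $E_i$. So an edge of $F^+$ either joins two actions above the same action of $F$, or lies above an edge of $F$. Moreover, each edge of $F$ has at least one edge above it.

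Edges of the first kind have zero double differences. For $e^+$ above $e$ and $\varepsilon^+$ above $\varepsilon$, we have $\Delta_{e^+}\Delta_{\varepsilon^+}f^+=\Delta_e\Delta_\varepsilon f$. By (13), if $e$ and $\varepsilon$ interact, all edges above $e$ and all edges above $\varepsilon$ carry the same coefficient. Thus the coefficient has a constant value $\theta_r$ above each block $r$.

By (13) again, $\tilde h-B^\theta$ has zero double differences on $I^+\times J^+$. So it is the sum of a function of the state and the row, and a function of the state and the column. This gives the sets $U_i$ and $W_j$. Finally, (10) holds because, by Proposition 13, above each best reply in $F$ there is a best reply in $F^+$, which is also a best reply for $\tilde h$. ∎

### B.5 Proof of Theorem 9

Let $F\equiv G$ be elementary, with blocks $1,\dots,R$. We use Proposition 15. By Item 4, there is a part $\Pi_r$ associated with the $r$-th unit vector. By Items 1 and 2, every $\theta$-part $H$ satisfies

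$$H\sim\theta_1\Pi_1\otimes\dots\otimes\theta_R\Pi_R . \tag{14}$$

For $R=0$, the empty fusion is the zero game, which is itself a part. In particular, $G\sim\Pi_1\otimes\dots\otimes\Pi_R$.

By Item 5, every factor $H$ of $G$ satisfies (14) for some $\theta$. By Item 3, this $\theta$ is unique, because the value of strategic information is invariant under $\sim$. We call it the *coordinate vector* of $H$.

• *Each $\Pi_r$ is prime.* Its coordinate vector is nonzero, so $\Pi_r\not\sim0$. If $\Pi_r\sim H\otimes T$, then $H$ and $T$ are factors of $G$. Their coordinate vectors are nonnegative and add up to the $r$-th unit vector, so $H\sim\theta_r\Pi_r$. Uniqueness of coordinates also shows that the $\Pi_r$ are pairwise nonproportional.

• *The factorization is unique.* Let $G\sim\bigotimes_n\Gamma_n$, with pairwise nonproportional primes $\Gamma_n$. Let $\theta^n\ne0$ be the coordinate vector of $\Gamma_n$. If $\theta_r^n>0$, then $\theta_r^n\Pi_r$ is a factor of the prime $\Gamma_n$, so $\theta^n$ has no other nonzero coordinate. Distinct $n$ use distinct coordinates, and $\sum_n\theta^n=(1,\dots,1)$. Hence the $\Gamma_n$ are the $\Pi_r$, up to order and $\sim$. ∎

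**The food truck problem.** The game (1) is elementary, with $P^*$ uniform on the two points where $i=j=k$. It has one row edge and one column edge, with double difference $4\rho\neq0$. So it has one block and is prime.

Its row wall is $\{q:\sum_{k,j}(k+\rho j)\,q(k,j)=0\}$. For $\rho'\ne\rho$, carry out the construction of Item 3 of Proposition 15 at a point of this wall that is not on the wall for $\rho'$, with $n$ and $\eta$ small. The resulting strategic information has positive value for $\rho$ and zero value for $\rho'$. So the two primes are not proportional.

### B.6 Proof of Theorem 11

• Items 3 and 4 are equivalent by Theorem 9.

• Item 4 implies Items 1 and 2. Indeed, the value of strategic information is nonnegative, additive under fusion, and zero in solo games.

• Suppose that Item 1 or Item 2 holds. Let $F\equiv M\otimes L$ be elementary. Both $M$ and $L$ are factors of $F$, with coordinate vectors $\theta^M$ and $\theta^L$. Item 3 of Proposition 15 gives $\theta_r^M\ge\theta_r^L$ for every block $r$. By (14), we get $M\sim L\otimes T$ with $T=\bigotimes_r(\theta_r^M-\theta_r^L)\Pi_r$, which is Item 4. ∎

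### B.7 Proof of Theorem 5

• *Item 2 implies Item 1.* Since $\mathrm{VoI}_S^1=0$, we have $\mathrm{VoI}_M^1=\mathrm{VoI}_L^1+\mathrm{VoI}_T^1\ge\mathrm{VoI}_L^1$.

• *Item 1 implies Item 2.* By Theorem 11, $L$ is a factor of $M$. So there are a solo game $S_1$ of player 1, a solo game $S$ of player 2, and a game $T_0$ such that

$$M\otimes S_1\otimes S\equiv L\otimes T_0 .$$

Since $\mathrm{VoI}^2_{S_1}=0$, we get $\mathrm{VoI}^2_{M\otimes S}\ge\mathrm{VoI}^2_L$. Since $\mathrm{VoI}^1_S=0$, Item 1 gives $\mathrm{VoI}^1_{M\otimes S}\ge\mathrm{VoI}^1_L$. Thus both players value information more in $M\otimes S$ than in $L$. Theorem 6 provides a game $T$ such that $M\otimes S\equiv L\otimes T$.

• *Item 1 implies Item 3.* Item 1 states that, for all $P$ and $\alpha$,

$$V_M(P)+V_L(\alpha P)\ge V_M(\alpha P)+V_L(P). \tag{15}$$

Take $P$ with signals $(i,i')\in I\times I'$ and $(j,j')\in J\times J'$, and let $\alpha$ forget $i'$. We bound the two terms on the left from above by letting player 2 play $j$ and $j'$, respectively. We bound the two terms on the right from below by letting player 1 play $i$ and $i'$, respectively. Taking best replies, we obtain kernels $\pi,\pi',\chi,\chi'$ for which (4) holds in expectation under $P$. By the minimax theorem, one choice of kernels works for all $P$, hence pointwise.

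• *Item 3 implies Item 1.* Given $P$ and $\alpha$, draw the actions as follows:

- $i$ from an optimal strategy of player 1 in $M$ at $\alpha P$, applied to the garbled signal;
- $i'$ from an optimal strategy of player 1 in $L$ at $P$;
- $j$ from an optimal strategy of player 2 in $M$ at $P$;
- $j'$ from an optimal strategy of player 2 in $L$ at $\alpha P$.

The expectations of the two terms on the left of (4) are at most $V_M(P)$ and $V_L(\alpha P)$. For the second term, we use that $\pi'(i)$ depends only on the garbled signal. The expectations of the two terms on the right are at least $V_M(\alpha P)$ and $V_L(P)$. This gives (15). ∎
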